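# On–Off Power Control Beyond the Linear Regime: Sharp Bounds on the Loss of Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the rate of a wireless link is linear in its signal-to-interference-and-noise ratio (SINR), a theorem of Radunović and Le Boudec says that every feasible vector of flow rates can be scheduled with each sender either silent or at full power. We extend this theorem to nonlinear rates. We assume peak power constraints, interference treated as noise, and a signal-to-noise ratio (SNR) of at most $S$ on every link. The number of links, the cross gains and the routes are arbitrary.

We prove the following. (1) Suppose that the rate at SINR $u$ is $u/g(u)$, where $g$ is positive, concave and nondecreasing, and $g(u)\le g(0)(1+\theta u)$. Then on–off scheduling achieves the whole rate region within the factor $1+\frac14\ln(1+\theta S)$. The linear theorem is the case $\theta=0$. (2) For this class of rate functions the factor is within an additive $1/16$ of the best possible, for every $\theta$ and $S$. We find the best factor exactly when $\theta S\le(1+\sqrt5)/2$. (3) For the Shannon rate $\ln(1+u)$, the worst-case factor is $1+S/8+O(S^2)$ as $S\to0$, and lies between $(0.223-o(1))\ln S$ and $(0.25+o(1))\ln S$ as $S\to\infty$. (4) Among continuous nondecreasing rate functions that vanish only at zero, one inequality, obtained from two-link networks, characterizes those for which on–off scheduling never loses anything.

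The upper bounds come from a randomized rounding of powers that does not use the cross gains. The lower bounds come from explicit large networks whose gains are not required to follow a path-loss law.

## I. INTRODUCTION

### A. Goals

We want to know how much rate a multi-hop wireless network gives up if its senders can only be switched on and off. Theorem 1 of [10] answers this when rate is proportional to SINR: nothing is given up. A radio of finite bandwidth has only an approximately linear rate, and the approximation deteriorates as the SNR grows. We look for a theorem that holds at every SNR, reduces to that of [10] for linear rates, and cannot be substantially improved.

### B. Physical Layer Properties

As in [10], receivers treat interference as noise, senders adapt their rates to the SINR, and each link has a peak power constraint. We replace the linear rate by a general function $\varphi$ of the SINR. The two main examples are the Shannon rate $\ln(1+u)$ and the saturating rate

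$$\varphi_\theta(u)=\frac{u}{1+\theta u},\qquad \theta\ge0 .$$

Both belong to the class of *regular* rate functions defined in Section III-B. The parameter $\theta$ of that class measures the departure from linearity, and equals $1/2$ for the Shannon rate.

### C. Performance Metric

We compare entire rate regions. The *gain of power control* $G_\varphi(S)$ is the least $\rho$ with the following property: in every network whose links have SNR at most $S$, every feasible vector of flow rates, divided by $\rho$, is achievable by on–off scheduling. A bound on $G_\varphi(S)$ protects all flows simultaneously. It therefore applies to total throughput, max-min rate and proportional fairness alike.

### D. Problem Formulation

We ask three questions.

- **How large can the gain of power control be** at a given SNR, when the size of the network is not limited?
- **Which schedules and which networks** are extremal, or nearly so?
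- **For which rate functions is there no gain at all?**

### E. Our Findings

1) *A Bound Independent of Network Size:* For every $\theta$-regular rate function, $G_\varphi(S)\le1+\frac14\ln(1+\theta S)$ (Theorem 1).

2) *Sharpness:* For $\varphi_\theta$, this bound exceeds the true gain by at most $1/16$, for all $\theta$ and $S$. If $\theta S\le(1+\sqrt5)/2$, the true gain is exactly $2\sqrt{1+\theta S}/(1+\sqrt{1+\theta S})$ (Theorem 3).

3) *The Shannon Rate:* The gain is $1+S/8+O(S^2)$ at low SNR and $\Theta(\ln S)$ at high SNR (Theorem 4). At 0 dB it lies between 1.091 and 1.102. We locate the high-SNR constant between $0.223$ and $0.25$, but do not determine it.

4) *The Exact Scope of the Linear Theorem:* For a continuous nondecreasing rate function that vanishes only at zero, on–off scheduling is lossless in all networks if and only if it is lossless in all two-link networks with one-way interference (Theorem 2). Some nonconvex rate functions pass this test. Among concave functions, only the linear ones do.

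All lower bounds are worst cases over unrestricted gain matrices and arbitrarily many links.

### F. Organization of This Paper

Section II reviews earlier work, and Section III sets up the model. Section IV states the upper bound and the characterization of the lossless case; their proofs are in the Appendix. Section V proves sharpness on a family of ladder networks. Section VI treats the Shannon rate, and Section VII concludes.

## II. RELATED WORK

For linear rates, on–off allocations were shown to maximize throughput in [6], [7]. In [10] this is extended to the whole region of flow rates, using the convexity of weighted sum rates in each power separately. In [11] the same authors also treat average power consumption, again for linear rates. We consider peak constraints only.

For Shannon rates, on–off allocations maximize the sum rate for two links [8], in a single-cell uplink [9], and in certain symmetric Wyner networks [2]. They are also optimal under the linear low-SINR approximation [8]. That approximation can be made quantitative: combining [10] with $u\ln(1+S)/S\le\ln(1+u)\le u$ on $[0,S]$ gives a gain of at most $S/\ln(1+S)$. This is $1+S/2+O(S^2)$ at low SNR and almost linear at high SNR. We replace these by $1+S/8+O(S^2)$ and a logarithm, and show that both are correct.

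The region obtained by time sharing on–off allocations is studied in [5] under the name of crystallized rate region. It can be strictly smaller than the full region [4], [5].

The closest worst-case result is that of Chan, Pezeshkpour, Geng and Jafar [3]. For $K$ links, they show that the extremal gain in sum generalized degrees of freedom lies between $\lfloor\sqrt K\rfloor$ and $2.5\sqrt K$. They fix the number of links and let the SNR diverge. We fix the SNR, allow any number of links, and compare whole regions. Our ladders share with their multi-tier networks the idea that links meant to use low power overwhelm the other links when switched to full power.

In the model with a fixed SINR threshold, Avin, Lotker and Pignolet [1] bound the loss of uniform power in the plane by $O(\log P_{\max})$, where $P_{\max}$ is the maximum power. A logarithmic upper bound is therefore not unexpected. What we add is a factor that equals one in the linear case, its sharp constant, and matching lower bounds.

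Independent rounding and rounding by a common random threshold are both standard techniques. Our use of the Cauchy–Schwarz inequality to separate signal from interference is related to the quadratic transform of [12]. The particular mixture of the two roundings, and its analysis, are new to our knowledge.

## III. ASSUMPTIONS AND MODELING

### A. Notations

A network has $L$ links and $I$ flows.

- $\mathbf p\in[0,1]^L$ is a power allocation; $p_l$ is the fraction of its maximum power that link $l$ uses.
- $s_l\in(0,S]$ is the SNR of link $l$ at full power and without interference.
- $a_{kl}\ge0$, for $k\ne l$, is the interference-to-noise ratio that link $k$ at full power causes at the receiver of link $l$. No upper bound on $a_{kl}$ is assumed.
- $\mathbf x(\mathbf p)$ is the vector of link rates under $\mathbf p$.
- $\mathbf f\in\mathbb R_+^I$ is a vector of average flow rates.

Vector inequalities are coordinatewise, and $z_+=\max\{z,0\}$.

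### B. Physical Network Model

1) *Link Rates:* We have

$$x_l(\mathbf p)=\varphi\big(\mathrm{SINR}_l(\mathbf p)\big),\qquad 
\mathrm{SINR}_l(\mathbf p)=\frac{s_lp_l}{1+\sum_{k\ne l}a_{kl}p_k}\in[0,S].\tag{1}$$

Throughout, a *rate function* $\varphi$ is continuous and nondecreasing on $[0,S]$, with $\varphi(0)=0$ and $\varphi(u)>0$ for $u>0$.

2) *Regular Rate Functions:* We measure nonlinearity by the SINR spent per unit of rate.

**Definition 1:** Let $\theta\ge0$. A rate function is *$\theta$-regular* if $\varphi(u)=u/g(u)$ on $[0,S]$, where $g$ is positive, concave and nondecreasing, and $g(u)\le g(0)(1+\theta u)$.

The $0$-regular functions are the linear ones, and $\varphi_\theta$ is $\theta$-regular. The Shannon rate is $\frac12$-regular, because

$$\frac{u}{\ln(1+u)}=\int_0^1(1+u)^t\,dt,$$

and each function $(1+u)^t$ is concave, nondecreasing and at most $1+tu$.

### C. MAC Layer and Routing

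The sets of links that may be active together form a family that is closed under taking subsets. This covers the usual constraint that a node takes part in one transmission at a time. An allocation is *admissible* if its support belongs to this family, and *on–off* if it lies in $\{0,1\}^L$. A schedule shares time among admissible allocations.

Routing is described by a nonnegative $L\times I$ matrix $R$, so that flow rates $\mathbf f$ load the links with $R\mathbf f$. The routing overhead and mobility losses of [10] rescale the columns of $R$, and are thus included.

## IV. MATHEMATICAL ANALYSIS OF THE MODEL

### A. Mathematical Formulation

Let $\mathcal X$ be the set of nonnegative vectors dominated by a convex combination of vectors $\mathbf x(\mathbf p)$ with $\mathbf p$ admissible. Define $\mathcal X^E$ in the same way, using admissible on–off allocations only. Both sets are convex. The corresponding flow regions are

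$$\mathcal F=\{\mathbf f\ge0:R\mathbf f\in\mathcal X\},\qquad \mathcal F^E=\{\mathbf f\ge0:R\mathbf f\in\mathcal X^E\}.$$

**Definition 2:** The *gain of power control* $G_\varphi(S)$ is the infimum of the numbers $\rho\ge1$ such that $\mathcal F\subseteq\rho\mathcal F^E$ for every network with all $s_l\le S$ and every $R$.

It is equivalent to require $\mathcal X\subseteq\rho\mathcal X^E$ for every such network, since $R$ may be the identity. In particular, let $\mathbf w\ge0$ and $W>0$ satisfy $\mathbf w\cdot\mathbf x(\boldsymbol\xi)\le W$ for all on–off allocations $\boldsymbol\xi$ of some network. Then every admissible $\mathbf p$ gives

$$G_\varphi(S)\ge\mathbf w\cdot\mathbf x(\mathbf p)/W.\tag{2}$$

### B. On–Off Power Allocation

For $\kappa\ge1$, put

$$\Gamma(\kappa)=1+\tfrac14\ln\kappa,\qquad 
H(\kappa)=\frac{2\sqrt\kappa}{1+\sqrt\kappa}=1+\tanh\big(\tfrac14\ln\kappa\big)\le\Gamma(\kappa).$$

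**Theorem 1:** Let $\varphi$ be $\theta$-regular. For every network with all $s_l\le S$ and every routing matrix,

$$\mathcal F^E\subseteq\mathcal F\subseteq\Gamma(1+\theta S)\,\mathcal F^E .$$

If $\theta S\le(1+\sqrt5)/2$, then $\Gamma(1+\theta S)$ can be replaced by $H(1+\theta S)$. Both statements remain true if different links have different $\theta$-regular rate functions.

We prove the theorem in the Appendix. For $\theta=0$ it gives $\mathcal F=\mathcal F^E$, which is Theorem 1 of [10]. It also shows that restricting to on–off allocations lowers the optimal utility $\sum_i\ln f_i$ by at most $\ln\Gamma(1+\theta S)$ per flow, with no change of routes.

The schedule behind the first statement is explicit. Let $\kappa=1+\theta S$. A slot with allocation $\mathbf p$ is divided into two parts.

- During a fraction $1/\Gamma(\kappa)$ of the slot, the links are switched on independently, link $l$ with probability $\min\{1,\kappa p_l\}$.
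- During the rest, a common threshold $t$ is drawn with $\ln t$ uniform on $[-\ln\kappa,0]$, and exactly the links with $p_l\ge t$ are on.

A link needs only its own $p_l$, the number $\kappa$, and shared randomness.

Regularity can be relaxed at the cost of a factor two.

**Corollary 1:** If $\varphi$ is a concave rate function with $\varphi_\theta(u)\le\varphi(u)\le u$ on $[0,S]$, then $G_\varphi(S)\le2\Gamma(1+\theta S)$.

This covers the capped rate $\min\{\ln(1+u),C\}$, with $\theta=\max\{1/2,1/C\}$.

### C. Rate Functions With No Gain

We next give a necessary and sufficient condition for the conclusion of [10]. For $p\in[0,1]$, let

$$d(p)=\sup_{0<s\le S}\frac{\varphi(sp)}{\varphi(s)}\in[0,1].$$

This is the smallest duty cycle at full power that replaces the power $p$ for every isolated link.

**Theorem 2:** For a rate function $\varphi$ on $[0,S]$, the following are equivalent.

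(i) $\mathcal F=\mathcal F^E$ for every network with all $s_l\le S$ and every routing matrix.

(ii) $\mathcal X=\mathcal X^E$ for every two-link network with $s_1,s_2\le S$ and $a_{21}=0$.

(iii) For all $p\in[0,1]$, $\sigma\in[0,S]$ and $a\ge0$,

$$\varphi\Big(\frac{\sigma}{1+ap}\Big)\le\big(1-d(p)\big)\varphi(\sigma)+d(p)\,\varphi\Big(\frac{\sigma}{1+a}\Big).\tag{3}$$

A concave rate function satisfies these conditions if and only if it is linear.

Corollary 1 and Theorem 2 are also proved in the Appendix.

Condition (3) holds whenever $\varphi(u)/u$ is nondecreasing and $t\mapsto\varphi(1/t)$ is convex. Indeed, convexity gives (3) with $p$ in place of $d(p)$, and the first property gives $d(p)\le p$. An example is $\varphi(u)=u(2-e^{-u})$. Here the convexity of $\varphi(1/t)$ follows from

$$2\varphi'(u)+u\varphi''(u)=4+(4u-2-u^2)e^{-u}>0.$$

This $\varphi$ is strictly concave for $u>2$, so for $S>2$ the convexity argument of [10] does not apply to it.

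## V. THE LADDER CASE

In this section we show that Theorem 1 has little or no slack.

**Theorem 3:** Let $S>0$ and $\theta\ge0$.

(a) If $\varphi(u)=u/g(u)$ is $\theta$-regular, then $G_\varphi(S)\ge H\big(g(S)/g(0)\big)$.

(b) If $\theta S\le(1+\sqrt5)/2$, then $G_{\varphi_\theta}(S)=H(1+\theta S)$.

(c) In all cases, $\Gamma(1+\theta S)-\frac1{16}\le G_{\varphi_\theta}(S)\le\Gamma(1+\theta S)$.

### A. The Network

Multiplying $\varphi$ by a positive constant does not change the gain, so we assume $g(0)=1$. Put $\varepsilon=1/g(S)\in(0,1]$. Fix integers $n\ge2$ and $m\ge0$, and a real $\delta>0$.

The ladder has $n^2$ *head* links with powers $v_1,\dots,v_{n^2}$, then $m$ *step* links with powers $p_1,\dots,p_m$, and one *tail* link with power $p_*$. All allocations are admissible. Define

$$Z_0=\frac1n\sum_jv_j,\qquad Z_i=Z_{i-1}+\delta(Z_{i-1}+p_i)\quad(1\le i\le m).\tag{4}$$

The SINRs, and the weights $\mathbf w$ that we use in (2), are as follows.

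| Link | SINR | Weight |
|---|---|---|
| head $j$ | $\dfrac{\varepsilon S\,v_j}{\varepsilon+Z_0-v_j/n}$ | $\dfrac{1-1/n}{n\,\varepsilon S}$ |
| step $i$ | $\dfrac{\varepsilon S\,p_i}{\varepsilon+Z_{i-1}}$ | $\dfrac{\delta}{(1+\delta)\,\varepsilon S}$ |
| tail | $\dfrac{(S/n)\,p_*}{1+Z_m}$ | $\dfrac nS$ |

Each SINR denominator is a positive constant plus a nonnegative linear combination of the powers of other links. Hence this is a network of the form (1). Head and step links have SNR $S$, and the tail has SNR $S/n$.

### B. On–Off Scheduling

**Proposition 1:** Every on–off allocation $\boldsymbol\xi$ of the ladder satisfies $\mathbf w\cdot\mathbf x(\boldsymbol\xi)\le1$.

*Proof:* Concavity gives $g(u)\ge1+(1/\varepsilon-1)u/S$ on $[0,S]$. At $u=\varepsilon S/(\varepsilon+Z)$, with $Z\ge0$, the right side equals $(1+Z)/(\varepsilon+Z)$. Therefore

$$\varphi\Big(\frac{\varepsilon S}{\varepsilon+Z}\Big)\le\frac{\varepsilon S}{1+Z}.\tag{5}$$

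There are $nZ_0$ active head links. By (5), their total contribution is at most

$$\frac{(1-1/n)Z_0}{1+Z_0-1/n}\le\frac{Z_0}{1+Z_0}=1-\frac1{1+Z_0}.$$

If step $i$ is active, then (4) gives $1+Z_i=(1+\delta)(1+Z_{i-1})$. By (5), its contribution is at most

$$\frac{\delta}{(1+\delta)(1+Z_{i-1})}=\frac1{1+Z_{i-1}}-\frac1{1+Z_i}.$$

The difference on the right also bounds the contribution of a silent step, since $Z_i\ge Z_{i-1}$. Finally, $\varphi(u)\le u$, so the tail contributes at most $1/(1+Z_m)$. These bounds add up to one. $\square$

### C. Power Allocation

*Proof of Theorem 3:* Fix $J\in(0,1]$. Give each head link the power $J/n$, so that $Z_0=J$, and give the tail the power $1$. Keep $m$, $\delta$ and the step powers fixed, and let $n\to\infty$. The head and tail SINRs tend to zero, and $\varphi(u)/u\to1$ as $u\to0$. Hence the head links together contribute $J/(\varepsilon+J)$ in the limit, and the tail contributes $1/(1+Z_m)$. Proposition 1 and (2) give

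$$G_\varphi(S)\ge\frac{J}{\varepsilon+J}+\frac{\delta}{(1+\delta)\varepsilon S}\sum_{i=1}^m\varphi\Big(\frac{\varepsilon Sp_i}{\varepsilon+Z_{i-1}}\Big)+\frac1{1+Z_m}.\tag{6}$$

With $m=0$ and $J=\sqrt\varepsilon$, the right side is $2/(1+\sqrt\varepsilon)=H(1/\varepsilon)$. This proves (a). For $\varphi_\theta$ we have $1/\varepsilon=1+\theta S$, so (a) and Theorem 1 give (b).

The upper bound in (c) is Theorem 1. For the lower bound, let $\varphi=\varphi_\theta$ and $z=\frac14\ln(1/\varepsilon)$. If $\varepsilon>2/7$, then $z<1/3$. In this case (a) suffices, because

$$\Gamma(1/\varepsilon)-H(1/\varepsilon)=z-\tanh z\le z^3/3<1/16 .$$

Now let $\varepsilon\le2/7$, and write $\lambda=1-\varepsilon/2$, so that $\lambda\ge3\varepsilon$. Choose

$$J=\frac{5\varepsilon}2,\qquad p_i=\varepsilon+Z_{i-1},\qquad m=\Big\lfloor\frac{\ln\big(\lambda/(3\varepsilon)\big)}{\ln(1+2\delta)}\Big\rfloor .$$

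By (4), $Z_i+\varepsilon/2=3\varepsilon(1+2\delta)^i$. Thus $Z_i\le1-\varepsilon$ for $i\le m$, so all step powers are at most one, and $1+Z_m\le2\lambda$. Every step has SINR $\varepsilon S$. Since $\theta\varepsilon S=1-\varepsilon$, its rate is $\varepsilon S/(2-\varepsilon)\ge\varepsilon S/2$. Letting $\delta\to0$ in (6), we obtain

$$G_{\varphi_\theta}(S)\ge\frac57+\frac14\ln\frac{\lambda}{3\varepsilon}+\frac1{2\lambda}.$$

From $\ln\lambda\ge1-1/\lambda$ and $\lambda\le1$ we get $\frac14\ln\lambda+\frac1{2\lambda}\ge\frac12$. Therefore

$$G_{\varphi_\theta}(S)\ge z+\frac{17}{14}-\frac{\ln3}4>z+0.939>\Gamma(1/\varepsilon)-\frac1{16}.\qquad\square$$

## VI. NARROW-BAND NETWORKS

We now turn to the Shannon rate, which [10] uses to model narrow-band links.

**Theorem 4:** Let $G(S)$ be the gain of power control for $\varphi(u)=\ln(1+u)$. For every $S>0$,

$$\max\Big\{H\Big(\frac S{\ln(1+S)}\Big),\ \frac6{e\pi^2}\ln\frac S{e-1}\Big\}\le G(S)\le1+\frac14\ln\Big(1+\frac S2\Big).$$

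If $S\le1+\sqrt5$, then also $G(S)\le H(1+S/2)$. In particular, $G(S)=1+S/8+O(S^2)$ as $S\to0$, and

$$0.223<\frac6{e\pi^2}\le\liminf_{S\to\infty}\frac{G(S)}{\ln S}\le\limsup_{S\to\infty}\frac{G(S)}{\ln S}\le\frac14 .$$

*Proof:* The upper bounds are Theorem 1 with $\theta=1/2$, and the first lower bound is Theorem 3(a). Since $S/\ln(1+S)=1+S/2+O(S^2)$, these bounds are all $1+S/8+O(S^2)$.

For the second lower bound we may assume $S\ge e-1$. We use a ladder that has only steps, with all allocations admissible and all weights equal to one. Fix $\delta>0$, and take

$$m=1+\Big\lfloor\frac{\ln\big(S/(e-1)\big)}{\ln(1+e\delta)}\Big\rfloor$$

links, with

$$Y_0=1/S,\qquad Y_i=Y_{i-1}+\delta(Y_{i-1}+p_i),\qquad\mathrm{SINR}_i=p_i/Y_{i-1}.$$

Here $Y_{i-1}$ is an affine function of $p_1,\dots,p_{i-1}$ with nonnegative coefficients and constant term at least $1/S$. So this is a network of the form (1) with all SNRs at most $S$.

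First choose $p_i=(e-1)Y_{i-1}$. Then $Y_i=(1+e\delta)^i/S$, and $p_i\le1$ for $i\le m$. Every link has SINR $e-1$ and rate one, so the sum rate is $m$.

Next consider an on–off allocation. The sequence $1+Y_i$ is nondecreasing, and it is multiplied by $1+\delta$ at each active link. The first active link has rate at most $\ln(1+S)$. An active link $i$ that is preceded by $j\ge1$ active links has $1+Y_{i-1}\ge(1+\delta)^j$. Its rate is therefore

$$-\ln\Big(1-\frac1{1+Y_{i-1}}\Big)\le\psi\big(j\ln(1+\delta)\big),\qquad\text{where }\psi(t)=-\ln(1-e^{-t}).$$

The function $\psi$ is decreasing, and $\int_0^\infty\psi=\sum_{k\ge1}k^{-2}=\pi^2/6$. Hence the on–off sum rate is at most

$$W=\ln(1+S)+\frac{\pi^2}{6\ln(1+\delta)}.$$

By (2), $G(S)\ge m/W$. As $\delta\to0$, this ratio tends to $\frac6{e\pi^2}\ln\frac S{e-1}$. $\square$

Since the last construction uses equal weights, the logarithmic loss already occurs for total throughput. At moderate SNR, Theorem 4 gives the following values.

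| Maximum SNR | $G(S)$ is at least | $G(S)$ is at most |
|---|---|---|
| −10 dB | 1.012 | 1.013 |
| 0 dB | 1.091 | 1.102 |
| 10 dB | 1.342 | 1.448 |
| 20 dB | 1.646 | 1.983 |

## VII. CONCLUSIONS AND FUTURE WORK

The optimality of on–off scheduling for linear rates is the case $\theta=0$ of a general bound. Under peak power constraints and with $\theta$-regular rates, power control enlarges the rate region by at most the factor $1+\frac14\ln(1+\theta S)$, whatever the size of the network. Over this class, the factor is correct to within an additive $1/16$.

Three questions remain open here. The first is the exact gain for $\varphi_\theta$ when $\theta S>(1+\sqrt5)/2$. The second is the high-SNR constant for the Shannon rate. The third is whether the gain is smaller when the channel gains follow a path-loss law in the plane. Our upper bounds apply to such networks, but we do not claim that the ladders can be realized in this way.

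## APPENDIX

We first reduce regular rate functions to saturating ones.

**Lemma 1:** Let $\varphi$ be $\theta$-regular and $\sigma\in(0,S]$. There exists $b\in[0,\theta]$ such that

$$\varphi(u)\ge\frac{\varphi(\sigma)}{\varphi_b(\sigma)}\,\varphi_b(u)\qquad\text{for all }u\in[0,S].$$

*Proof:* Let $B$ be the left derivative of $g$ at $\sigma$. Since $g$ is concave and nondecreasing,

$$0\le B\le\frac{g(\sigma)-g(0)}\sigma\le\theta g(0).$$

Put $A=g(\sigma)-B\sigma\ge g(0)$ and $b=B/A\in[0,\theta]$. By concavity, $g(u)\le A(1+bu)$ on $[0,S]$, with equality at $\sigma$. Thus $\varphi\ge\varphi_b/A$, with equality at $\sigma$. $\square$

A *rounding scheme* consists of a measure space $(T,\nu)$ with $0<\nu(T)<\infty$, and of functions $q_t:[0,1]\to[0,1]$, measurable in $t\in T$, with $q_t(0)=0$. To round an allocation $\mathbf p$, we draw $t$ from $\nu/\nu(T)$. Given $t$, we draw independent variables $\xi_l\in\{0,1\}$ with means $q_t(p_l)$.

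The next lemma gives a guarantee for all networks from three conditions that do not involve the network.

**Lemma 2:** Let $\varepsilon=1/(1+\theta S)$. Suppose that for every $p\in(0,1]$ there is a measurable $y:T\to[0,\infty)$, which may depend on $p$, such that

$$\int y(t)\,d\nu\le\varepsilon+(1-\varepsilon)p,\tag{7}$$

$$\int y(t)\,q_t(p')\,d\nu\le p'\quad\text{for all }p'\in[0,1],\tag{8}$$

$$\int\sqrt{y(t)\,q_t(p)}\,d\nu\ge\sqrt p.\tag{9}$$

Then, for every network with all $s_l\le S$, every allocation $\mathbf p$, every link $l$ and every $b\in[0,\theta]$,

$$\mathbb E\,\varphi_b\big(\mathrm{SINR}_l(\boldsymbol\xi)\big)\ge\frac{\varphi_b\big(\mathrm{SINR}_l(\mathbf p)\big)}{\nu(T)}.$$

*Proof:* Write $p=p_l$, $s=s_l$ and $c=bs\in[0,\theta S]$. We may assume $p>0$. Define

$$D=1+cp+\sum_{k\ne l}a_{kl}p_k,\qquad D_t=1+c+\sum_{k\ne l}a_{kl}q_t(p_k).$$

Then

$$\varphi_b\big(\mathrm{SINR}_l(\mathbf p)\big)=\frac{sp}D,\qquad
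\varphi_b\big(\mathrm{SINR}_l(\boldsymbol\xi)\big)=\frac{s\,\xi_l}{1+c+\sum_{k\ne l}a_{kl}\xi_k},$$

where the second identity uses $\xi_l\in\{0,1\}$. Given $t$, the numerator and denominator of the last fraction are independent. Jensen's inequality for the reciprocal of the denominator gives

$$\nu(T)\,\mathbb E\,\varphi_b\big(\mathrm{SINR}_l(\boldsymbol\xi)\big)\ge s\int\frac{q_t(p)}{D_t}\,d\nu.\tag{10}$$

Since $(1+c)\varepsilon\le1$, we have

$$1+cp-(1+c)\big(\varepsilon+(1-\varepsilon)p\big)=(1-p)\big(1-(1+c)\varepsilon\big)\ge0 .$$

Together with (7), and with (8) applied to each $p'=p_k$, this gives $\int y(t)D_t\,d\nu\le D$. By (9) and the Cauchy–Schwarz inequality,

$$p\le\Big(\int\sqrt{y(t)q_t(p)}\,d\nu\Big)^2\le\int y(t)D_t\,d\nu\int\frac{q_t(p)}{D_t}\,d\nu\le D\int\frac{q_t(p)}{D_t}\,d\nu .$$

So the right side of (10) is at least $sp/D$. $\square$

**Lemma 3:** There is a rounding scheme that satisfies the hypothesis of Lemma 2 and has $\nu(T)=\Gamma(1+\theta S)$. If $\theta S\le(1+\sqrt5)/2$, there is also one with $\nu(T)=H(1+\theta S)$.

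*Proof:* Both schemes contain a point $t=0$ with

$$\nu(\{0\})=1,\qquad q_0(p')=\min\{1,p'/\varepsilon\},\qquad y(0)=\varepsilon .$$

This point contributes $\varepsilon$ to (7), $\min\{\varepsilon,p'\}$ to (8), and $\sqrt{\min\{\varepsilon,p\}}$ to (9).

*First scheme.* Let $T=\{0\}\cup(\varepsilon,1]$. On $(\varepsilon,1]$ take

$$d\nu=\frac{dt}{4t},\qquad q_t(p')=\mathbf 1_{\{t\le p'\}},\qquad y(t)=4t\,\mathbf 1_{\{t\le p\}} .$$

Then $\nu(T)=1+\frac14\ln(1/\varepsilon)$. The left side of (7) is $\max\{\varepsilon,p\}$, which is at most $\varepsilon+(1-\varepsilon)p$. The left side of (8) is

$$\min\{\varepsilon,p'\}+\big(\min\{p,p'\}-\varepsilon\big)_+\le p'.$$

The left side of (9) is $\sqrt p$ if $p\le\varepsilon$. Otherwise it is $\sqrt\varepsilon+\int_\varepsilon^p\frac{dt}{2\sqrt t}=\sqrt p$.

*Second scheme.* We may assume $\varepsilon<1$, since $H(1)=\Gamma(1)$. Write $r_0=\sqrt\varepsilon$ and $\omega=(1-r_0)/(1+r_0)$. Let $T=\{0,1\}$, with

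$$\nu(\{1\})=\omega,\qquad q_1(p')=\frac{(p'-\varepsilon)_+}{1-\varepsilon},\qquad y(1)=\frac{(1-\varepsilon)p}\omega .$$

Then $\nu(T)=2/(1+r_0)=H(1/\varepsilon)$, and (7) holds with equality. The left side of (8) is $\min\{\varepsilon,p'\}+p(p'-\varepsilon)_+\le p'$.

Condition (9) is an equality if $p\le\varepsilon$. For $p>\varepsilon$ it reads $r_0+\sqrt{\omega p(p-\varepsilon)}\ge\sqrt p$. With $r=\sqrt p\in(r_0,1]$, this is equivalent to

$$\omega\ge h(r):=\frac{r-r_0}{r^2(r+r_0)} .$$

We have $h(1)=\omega$ and

$$\frac{h'(r)}{h(r)}=\frac{2r_0}{r^2-r_0^2}-\frac2r .$$

The last expression is nonnegative exactly when $r^2-r_0r-r_0^2\le0$, that is, when $r/r_0\le\tau:=(1+\sqrt5)/2$. By assumption, $r/r_0\le\sqrt{1+\theta S}\le\sqrt{1+\tau}=\tau$. Hence $h$ is nondecreasing on $(r_0,1]$, and (9) holds. $\square$

*Proof of Theorem 1:* The inclusion $\mathcal F^E\subseteq\mathcal F$ is immediate. Take a scheme from Lemma 3, and put $\rho=\nu(T)$. Let $\mathbf p$ be admissible, and let $\boldsymbol\xi$ be its rounding. Since $q_t(0)=0$, the support of $\boldsymbol\xi$ lies in that of $\mathbf p$. So $\boldsymbol\xi$ is admissible. It takes finitely many values, and therefore $\mathbb E\,\mathbf x(\boldsymbol\xi)\in\mathcal X^E$.

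Consider a link $l$ with $p_l>0$. Apply Lemma 1 to its rate function at $\sigma=\mathrm{SINR}_l(\mathbf p)$, and then Lemma 2 with the resulting $b$. This gives

$$\mathbb E\,x_l(\boldsymbol\xi)\ge\frac{\varphi(\sigma)}{\varphi_b(\sigma)}\,\mathbb E\,\varphi_b\big(\mathrm{SINR}_l(\boldsymbol\xi)\big)\ge\frac{x_l(\mathbf p)}\rho .$$

The rounding depends on neither $b$ nor the rate function of the link, so this holds for all such links at once. Links with $p_l=0$ have $x_l(\mathbf p)=0$. Thus $\mathbf x(\mathbf p)\in\rho\mathcal X^E$. The set $\rho\mathcal X^E$ is convex and is closed under decreasing coordinates within $\mathbb R_+^L$. Hence $\mathcal X\subseteq\rho\mathcal X^E$, and so $\mathcal F\subseteq\rho\mathcal F^E$. $\square$

*Proof of Corollary 1:* By the preceding proof, it is enough to find, for each $\sigma\in(0,S]$, some $b\in[0,\theta]$ with

$$\varphi(u)\ge\frac{\varphi(\sigma)}{2\varphi_b(\sigma)}\,\varphi_b(u)\qquad\text{on }[0,S].$$

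If $\theta\sigma\le1$, take $b=\theta$, and use $\varphi(\sigma)\le\sigma\le2\varphi_\theta(\sigma)$ and $\varphi_\theta\le\varphi$. Otherwise take $b=1/\sigma$. The right side is then $\varphi(\sigma)u/(\sigma+u)\le\varphi(\sigma)\min\{1,u/\sigma\}$. This is at most $\varphi(u)$ by concavity and monotonicity. $\square$

*Proof of Theorem 2:* Taking $R$ to be the identity shows that (i) implies (ii).

Assume (ii). Inequality (3) is trivial for $\sigma=0$. For $s,\sigma\in(0,S]$, consider two links with SINRs $sp_1$ and $\sigma p_2/(1+ap_1)$, and with all allocations admissible. Some on–off schedule dominates the rates of the allocation $(p,1)$. If link 1 is on during a fraction $q$ of this schedule, then $q\ge\varphi(sp)/\varphi(s)$. The rate of link 2 gives

$$\varphi\Big(\frac\sigma{1+ap}\Big)\le(1-q)\varphi(\sigma)+q\,\varphi\Big(\frac\sigma{1+a}\Big).$$

The right side is continuous and nonincreasing in $q$. We may therefore replace $q$ by $\varphi(sp)/\varphi(s)$, and then by its supremum $d(p)$ over $s$. This proves (iii).

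Assume (iii). Fix an admissible $\mathbf p$ and a link $k$, and hold the other powers fixed. Replace $p_k$ by $1$ with probability $d(p_k)$, and by $0$ otherwise. Admissibility is preserved, because $d(0)=0$. The SINR of link $k$ has the form $s'p_k$ with $s'\in(0,S]$, so its mean rate becomes $d(p_k)\varphi(s')\ge\varphi(s'p_k)$. The SINR of any other link has the form $\sigma/(1+ap_k)$ with $\sigma\in[0,S]$ and $a\ge0$, so by (3) its mean rate does not decrease. Applying this step to $k=1,\dots,L$ in turn shows that $\mathbf x(\mathbf p)\in\mathcal X^E$. This proves (i).

Finally, let $\varphi$ be concave and satisfy (3). Since $\varphi$ is continuous, nondecreasing and not constant, it has a positive derivative at some $\sigma\in(0,S)$. Subtract $\varphi(\sigma)$ from both sides of (3), divide by $a$, and let $a\downarrow0$. We get $-p\,\sigma\varphi'(\sigma)\le-d(p)\,\sigma\varphi'(\sigma)$, that is, $d(p)\le p$. Thus $\varphi(Sp)\le p\varphi(S)$ for all $p\in[0,1]$. Concavity and $\varphi(0)=0$ give the reverse inequality, so $\varphi$ is linear. Conversely, a linear rate function satisfies (i) by Theorem 1 with $\theta=0$. $\square$
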